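\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\def\V{\mathcal{V}}
\def\E{\mathcal{E}}
\def\Q{\mathcal{Q}}
\def\A{\mathcal{A}}
\def\Pr{\mathbb{P}}
\DeclareMathOperator{\sgn}{sgn}

\title{Orienting one edge of a non-additive CTBN\\ requires exponential observation time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The law of a continuous time Bayesian network (CTBN) determines its graph, including the directions of the edges. Shpak, Miasojedow and Rejchel proved a finite-time guarantee for learning this graph when the log-intensities are additive in the parents. In a non-additive simulation their estimator found the interacting pairs but reversed the arrows. We show that for general intensities direction is exponentially harder to learn than adjacency, whatever the estimator. Consider $d$ binary nodes with at most $k$ parents each and with intensities in $[1/B,B]$. A one-way edge of constant average strength can be detected in observation time $O(k^5\log d)$. However, for every $\delta>0$ and a suitable constant $B$, finding its direction requires time $2^{(1-\delta)k}$, even if the rest of the graph is known and all edges are strong. The base $2$ is optimal, because time $O(k^3(2^k+\log d))$ suffices to recover the directed graph.
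\end{abstract}

\section{Introduction}

Many systems in biology, medicine and the social sciences consist of components which change their states at random times and influence one another. Continuous time Bayesian networks (CTBNs), introduced by \citet{NSK02}, describe such a system by a directed graph, in which the jump intensity of a node depends on the states of its parents. In a static Bayesian network the graphs $u\to w$ and $w\to u$ may describe the same distribution. For CTBNs this cannot happen. \citet{NSK03} proved that the process has a unique minimal graph and that the Bayesian score selects it in the limit of infinite data. Further learning algorithms can be found in \citet{LSK19} and \citet{BSS20}.

A guarantee for a finite observation time was given by \citet{SMR20}. They assume that the log-intensities are additive in the parents, start from the full graph, and delete edges by the thresholded Lasso. They remark that their results extend to interactions between parents. They also simulate a non-additive network with feedback (their model M2) and report that the estimator tends to join the right nodes by arrows pointing the wrong way. This raises two questions. How good can a guarantee be once arbitrary interactions are allowed? And can directions really be harder to learn than adjacencies?

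In this paper we answer both questions for networks with bounded intensities and at most $k$ parents per node. The presence of a one-way edge can be detected in time polynomial in $k$, without any parametric or mixing assumption. Its direction may remain hidden up to time $2^{(1-\delta)k}$, and we give an upper bound with the same base $2$. In the worst case, orienting a single edge is therefore nearly as expensive as estimating a whole conditional intensity matrix. To our knowledge, no such separation was known for fully observed CTBNs.

The closest results concern spin systems. \citet{BGS18} and \citet{GMM24} learn Markov random fields from Glauber dynamics when all update attempts are visible. The latter paper also proves an impossibility result for a restricted class of local statistics. \citet{GMM25} learn Ising models from the flips alone, for a class of reversible dynamics, by counting short words of flips. Our test for adjacency is their method with different words. The exponential lower bounds known for Ising models \citep{SW12,BGS18} use a large total interaction at a node, which makes some flips exponentially rare. For sparse Hawkes networks, \citet{Link26} show that time of order $\log d$ is necessary and sufficient. In our example no flip has a small intensity, and the edge in question acts during a constant fraction of the time.

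Our lower bound hides a random confounder in the values of other observed variables. This idea comes from hardness results for conditional independence testing \citep{SP20,NBW21}, which use the fact that values of the conditioning variable rarely repeat. That argument fails for CTBNs with bounded intensities. Two nodes make any fixed number of flips, with all their other parents frozen, at a frequency which is only polynomially small. We therefore need alternatives that survive every such repeated experiment. We obtain them as approximate Doob $h$-transforms of one network. The prototype is the classical fact that a mixture of Brownian motions with drifts $\pm1$ is a diffusion with drift $\tanh$ \citep{RP81}. We also use long paths in the cube which stay far from themselves, known as chain codes \citep{Sin66,Wyn71}.

Section~\ref{sec:ctbn} recalls the model. Section~\ref{sec:structure} defines the learning problem and states the main results, of which Theorem~\ref{thm:lower} is the central one. Section~\ref{sec:construction} constructs the hard networks, and Section~\ref{sec:discussion} discusses what remains open. Auxiliary results and all proofs are in the appendix.

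\section{Continuous time Bayesian networks}\label{sec:ctbn}

Let $\V$ be a set of $d$ binary nodes. For a configuration $x\in\{0,1\}^{\V}$, we write $x^v$ for $x$ with the node $v$ flipped. A CTBN $Q=(q_v)_{v\in\V}$ is the Markov jump process $X(t)$ which jumps from $x$ to $x^v$ with intensity $q_v(x)$. The values of $q_v$ are the off-diagonal entries of the conditional intensity matrices at $v$. For $u\ne w$, the edge $u\to w$ is present if $q_w(x^u)\neq q_w(x)$ for some $x$. In this case $u$ is a parent of $w$. The set of edges is denoted by $\E$, and cycles are allowed.

We observe one complete trajectory on $[0,T]$. Given the initial state, a trajectory with flips of the nodes $v_i$ at times $t_i$ has density
\begin{equation}\label{eq:density}
\prod_i q_{v_i}(X(t_i-))\,\exp\Big(-\int_0^T\sum_{v\in\V}q_v(X(t))\,dt\Big).
\end{equation}
For $1\le k<d$ and $B\ge2$, let $\Q(d,k,B)$ be the class of networks in which every node has at most $k$ parents and $1/B\le q_v(x)\le B$ for all $v$ and $x$. Nothing else is assumed about the intensities or about the initial distribution.

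\section{Structure learning without additivity}\label{sec:structure}

An edge which matters only in configurations that are never visited cannot be learned. To exclude this trivial obstacle, we measure the strength of $u\to w$ along the observed trajectory:
\[
I_T(u,w)=\frac1T\int_0^T\log^2\frac{q_w(X(t)^u)}{q_w(X(t))}\,dt .
\]
For a fixed $\alpha\in(0,1]$ we call the edge \emph{strong} if $I_T(u,w)\ge\alpha$. The random set of strong edges is denoted by $\E_\alpha$. In the model of \citet{SMR20} the integrand equals $\beta^w_{s,1-s}(u)^2$ with $s=X_w(t)$. Thus the condition $\E_\alpha=\E$ plays the role of their lower bound on $\beta_{\min}$.

The following example shows how an edge can be reversed.

\begin{example}\label{ex}
Take two nodes $u,w$ and let $\Phi(x)=x_u+x_w-1$. The network
\[
q_u(x)=1,\qquad q_w(x)=\frac{\cosh\Phi(x^w)}{\cosh\Phi(x)}
\]
has the graph $u\to w$. For $\eta\in\{-1,1\}$ put
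\begin{equation}\label{eq:h}
h_\eta=1+\eta\tanh\Phi=\frac{e^{\eta\Phi}}{\cosh\Phi}
\end{equation}
and $q^\eta_v(x)=q_v(x)h_\eta(x^v)/h_\eta(x)$. Then
\[
q^\eta_u(x)=e^{\eta(1-2x_u)}\frac{\cosh\Phi(x)}{\cosh\Phi(x^u)},\qquad q_w^\eta(x)=e^{\eta(1-2x_w)},
\]
so for both signs the new graph is $w\to u$. The extra factors telescope in the product in \eqref{eq:density}, and $(h_1+h_{-1})/2=1$. If $\tanh\Phi$ were harmonic, the exponential term in \eqref{eq:density} would not change. The first process would then be a mixture of two processes with the reversed edge.
\end{example}

A finite irreducible chain has no nonconstant harmonic functions, which agrees with identifiability. We will use $k-1$ further nodes to get around this fact for an exponentially long time.

\subsection{Notations and estimators}

We write $|z-z'|$ for the Hamming distance and $y_+=\max(y,0)$. Our upper bounds concern the following two estimators.

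The first one looks for adjacent pairs. Divide $[0,T]$ into $M=\lceil Tk/c\rceil$ windows of length $\ell=T/M$, where $c=c(B,\alpha)$ is a small constant. For a pair $\{u,w\}$, taken in a fixed order, read off the word formed by the flips of these two nodes in the $i$-th window. Put
\[
Y_i=\begin{cases}
1&\text{if the word is }uwwuuw\text{ or }wuwuwu,\\
-1&\text{if the word is }uwwuwu\text{ or }wuwuuw,\\
0&\text{otherwise,}
\end{cases}
\qquad
\hat\Gamma=\frac{720}{M\ell^6}\sum_{i=1}^M Y_i .
\]
Let $\hat{\mathcal P}$ be the set of pairs with $\hat\Gamma>\alpha/(2B^6)$.

The second one looks for directed edges. Let $\xi=\alpha/(100B^4k)$ and fix a $\xi$-net of $[1/B,B]$ with at most $B/\xi+1$ points. Let $\Psi_w$ be the set of functions with values in this net which depend only on $x_w$ and on at most $k$ other coordinates. Define the least squares contrast
\[
L_w(\psi)=\frac1T\int_0^T\psi(X(t))^2\,dt-\frac2T\sum_{i:\,v_i=w}\psi(X(t_i-)).
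\]
We put $u\to w$ in $\hat\E$ if $L_w(\psi)>\min_{\Psi_w}L_w+4\xi$ for every $\psi\in\Psi_w$ which does not depend on $x_u$.

\subsection{Main results}

The first result is the lower bound.

\begin{theorem}\label{thm:lower}
For every $\delta\in(0,1)$ there are constants $B\ge2$, $\alpha\in(0,1]$ and a sequence $\varepsilon_k\to0$ such that the following holds for all large $k$. The class $\Q(k+1,k,B)$ contains a network $Q$ and a finite family of networks $Q^\eta$, with a common initial configuration and two distinguished nodes $u,w$, which satisfy (a)--(c) for every $T\in[k,2^{(1-\delta)k}]$. Here $\Pr$ is the law of the trajectory on $[0,T]$ under $Q$, and $\bar\Pr$ is the average of its laws under the networks $Q^\eta$.
\begin{itemize}
\item[(a)] The graph of $Q$ has all edges except $w\to u$. The graph of every $Q^\eta$ has all edges except $u\to w$.
\item[(b)] With probability at least $1-\varepsilon_k$, under both $\Pr$ and $\bar\Pr$, all edges of all these networks are strong along the observed trajectory.
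\item[(c)] $\sup_A|\Pr(A)-\bar\Pr(A)|\le\varepsilon_k$.
\end{itemize}
The statement remains true if (a) is replaced by
\begin{itemize}
\item[(a$'$)] The graph of $Q$ is full. The graph of every $Q^\eta$ has all edges except $u\to w$ and $w\to u$.
\end{itemize}
\end{theorem}

The second result describes what can be learned.

\begin{theorem}\label{thm:upper}
For all $B\ge2$ and $\alpha\in(0,1]$ there is a constant $C=C(B,\alpha)$ such that the following holds for every network in $\Q(d,k,B)$, every initial distribution and every $\varepsilon\in(0,1)$.
\begin{itemize}
\item[(i)] If $T\ge Ck^5\log(d/\varepsilon)$, then with probability at least $1-\varepsilon$ the set $\hat{\mathcal P}$ contains no non-adjacent pair, and it contains every pair joined by a strong edge whose reverse is not in $\E$.
\item[(ii)] If $T\ge Ck^3\big(2^k+\log(d/\varepsilon)\big)$, then $\E_\alpha\subseteq\hat\E\subseteq\E$ with probability at least $1-\varepsilon$.
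\end{itemize}
\end{theorem}

To combine the two theorems, consider the minimax probability of failing to recover a graph in which all edges are strong:
\[
\mathcal R(T)=\inf_{\tilde\E}\ \sup\ \Pr\big(\E_\alpha=\E,\ \tilde\E\ne\E\big).
\]
The infimum is over all estimators, and the supremum is over $\Q(d,k,B)$ and all initial distributions.

\begin{corollary}\label{cor}
Let $\delta,B,\alpha,\varepsilon_k$ be as in Theorem~\ref{thm:lower}. For all large $k$ and all $d>k$,
\begin{align*}
\mathcal R(T)&\ge\tfrac12-2\varepsilon_k&&\text{if }k\le T\le2^{(1-\delta)k},\\
\mathcal R(T)&\le\varepsilon&&\text{if }T\ge Ck^3\big(2^k+\log(d/\varepsilon)\big).
\end{align*}
\end{corollary}

Corollary~\ref{cor} shows how far the consistency result of \citet{SMR20} can be extended to arbitrary interactions. For bounded intensities, its dependence on the stationary distribution and on the spectral gap can be removed. A term of order $2^{(1-\delta)k}$ cannot be removed, for any penalty or any other estimator.

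The size of the intensity tables does not by itself explain this cost. The tables in Theorem~\ref{thm:upper}(i) also have $2^{k+1}$ free entries, and yet the observation time there is polynomial. The comparison is clearest for $d=k+1$, where the worst-case times for testing one pair of nodes are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Hypotheses & Observation time\\
\hline
no edge against exactly one edge & $O(k^5\log k)$\\
$u\to w$ only against $w\to u$ only & between $2^{(1-\delta)k}$ and $O(k^32^k)$\\
no edge against both edges & between $2^{(1-\delta)k}$ and $O(k^32^k)$\\
\hline
\end{tabular}
\end{center}
The last row shows that the restriction to one-way edges in Theorem~\ref{thm:upper}(i) is necessary.

\section{Construction of the hard networks}\label{sec:construction}

Besides $u$ and $w$, the networks have two groups of \emph{auxiliary} nodes. The \emph{clock} runs through exponentially many periods without repeating itself. In the $j$-th period, $Q^\eta$ is the transform of $Q$ from Example~\ref{ex} with its own sign $\eta_j$. The \emph{register} enters the function $\Phi$, and its intensities make $\tanh\Phi$ almost exactly harmonic. Within a period, $\tanh\Phi$ moves from nearly $0$ to nearly $\pm1$. The sign $\eta_j$ is then never used again, and the register is reset.

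We use constants $K,\mu,\kappa,\Lambda,G$, chosen in this order and depending only on $\delta$. Throughout, $k$ is large in terms of these constants. With $H$ the binary entropy function in bits, take an integer $K>40$ such that
\begin{equation}\label{eq:K}
\frac{K(K-2)\,(1-H(20/K))}{K^2+34}>1-\frac\delta2,
\end{equation}
and put $n=\lfloor(k-1)/(K^2+34)\rfloor$. The register has $34n$ nodes and the clock has $m=k-1-34n\ge K^2n$ nodes. Since $k/n$ is bounded, we can choose $\mu\in(0,1/2)$ and $\kappa\ge1$ so that
\begin{equation}\label{eq:constants}
2^{20n}\mu^{n/10}\le8^{-k},\qquad \zeta:=e^{-\kappa n/2}\le8^{-k},\qquad e^{2\kappa}/9-1\ge6/\mu .
\end{equation}
The constants $\Lambda$ and $G$ are fixed in and after Lemma~\ref{lem:rates}.

\subsection{The clock and the register}

Lemma~\ref{lem:path} gives a nearest-neighbour path $\gamma_0,\dots,\gamma_N$ in $\{0,1\}^m$ with $N\ge2^{(1-\delta/2)k}$ and
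\begin{equation}\label{eq:spread}
|\gamma_i-\gamma_{i'}|<20n\quad\Longrightarrow\quad|\gamma_i-\gamma_{i'}|=|i-i'| .
\end{equation}
If the state $z$ of the clock is within distance $4n$ of the path, its \emph{reading} is
\[
\tau(z)=\max\big\{\,i-3(|z-\gamma_i|-n)_+\ :\ |z-\gamma_i|\le9n\,\big\}.
\]
Let $\iota(z)$ be the largest maximizer and let $D(z)=|z-\gamma_{\iota(z)}|$. A flip of a clock node is \emph{correct} if it brings $z$ closer to $\gamma_{\iota(z)}$, and \emph{wrong} otherwise. We write $\tau=20nj+\theta$ with $j\in\mathbb Z$ and $0\le\theta<20n$, and we call $j$ the \emph{period}.

Let $S$ be the number of ones in the register minus $17n$. The initial configuration has $z=\gamma_0$, $S=0$ and $x_u=x_w=0$. By \eqref{eq:spread}, it has $\tau=D=n$.

Let $a$ be the continuous function which vanishes outside $[5n,9n]$, equals $1$ on $[6n,8n]$, and is linear on the two remaining intervals. Let
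\[
f(y)=\begin{cases}
n^{-1}e^{\kappa(y-5n)},& y\le5n,\\
n^{-1},&5n\le y\le11n,\\
\min\{\kappa,\ n^{-1}e^{\kappa(y-11n)}\},&y\ge11n .
\end{cases}
\]
Then $f$ is nondecreasing, $f(y+1)\le e^\kappa f(y)$, and $f=\kappa$ on $[12n,\infty)$. Whenever the reading is defined, we put
\[
\phi=\int_{\theta-S}^{\theta+S}f(y)\,dy,\qquad \Phi=\phi+a(\theta)(x_u+x_w-1),\qquad p=\tanh\Phi .
\]

A configuration is \emph{regular} if $z$ is at distance less than $4n$ from the path, $\iota(z)<N$ and $|S|<16n$. A regular configuration is \emph{active} if $\theta<16n$. An active configuration is
\begin{itemize}
\item \emph{quiet} if $\theta+|S|\le4n$,
\item \emph{decided} if $|S|\ge14n$,
\item \emph{balanced} otherwise.
\end{itemize}
A jump from $x$ to $x^v$ is an \emph{active move} if $x$ is active and $\theta(x^v)<16n$.

Two kinds of regular configurations are called \emph{steered}. In them the register has a \emph{preferred} direction.
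\begin{itemize}
\item If $x$ is quiet or $\theta\ge18n$, it is preferred to decrease $|S|$.
\item If $\theta<18n$ and $\theta+|S|\ge13n$, it is preferred to increase $|S|$ when $|S|<15n$, and to decrease it when $|S|\ge15n$.
\end{itemize}
In a steered configuration with $S=0$, both directions count as preferred. Every regular configuration which is not balanced is steered. None of these classes of configurations depends on $x_u$ or $x_w$.

\subsection{Intensities}

Let $g(x)=G$ if $x$ has an odd number of ones, and $g(x)=1$ otherwise. Let $g_0(x)=1/G$ if the auxiliary nodes carry an odd number of ones, and $g_0(x)=1$ otherwise. The only purpose of these factors is to make the edges involving auxiliary nodes strong. The network $Q$ is given by
\[
q_v=g\,r_v\quad\text{for auxiliary }v,\qquad q_v=g_0\,r_v\quad\text{for }v\in\{u,w\}.
\]
In irregular configurations all $r_v$ equal $1$. In regular ones they are defined as follows.

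\emph{The nodes $u$ and $w$.} Take $(e_u,e_w)=(0,1)$ for (a) and $(e_u,e_w)=(1,1)$ for (a$'$). For $v\in\{u,w\}$ put $r_v(x)=1$ if $x$ is not active, and otherwise
\begin{equation}\label{eq:uw}
r_v(x)=10^{-4}\Big(\frac{\cosh\Phi(x^v)}{\cosh\Phi(x)}\Big)^{e_v}.
\end{equation}

\emph{The clock.} Put $r_v=(1-\mu)n/D$ for each of the $D$ correct flips and $r_v=\mu n/(m-D)$ for each wrong flip. These numbers sum to $n$.

\emph{The register.} The nodes in state $0$ share a total $\lambda_+$ equally, and the nodes in state $1$ share a total $\lambda_-$ equally. If $x$ is not balanced, then $\lambda_\pm=\Lambda n$ for a preferred direction and $\lambda_\pm=n$ otherwise. If $x$ is balanced, let $\Delta_\pm>0$ be the absolute change of $p$ when $S$ is replaced by $S\pm1$, and put
\begin{equation}\label{eq:lambda}
U=\frac1{g(x)}\sum_v q_v(x)\big[p(x^v)-p(x)\big],\qquad
\lambda_\pm=\frac{\Lambda n(\Delta_++\Delta_-)\mp U/2}{\Delta_\pm}.
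\end{equation}
The sum in $U$ is over the active moves of the clock, of $u$ and of $w$.

For active $x$, let $\A p(x)$ be the sum of $q_v(x)[p(x^v)-p(x)]$ over all active moves. Since $p$ increases with $S$, the choice \eqref{eq:lambda} gives
\begin{equation}\label{eq:harmonic}
\A p=g\,(U+\lambda_+\Delta_+-\lambda_-\Delta_-)=0\quad\text{in balanced configurations.}
\end{equation}

Finally, let $\eta=(\eta_j)$ be any vector of signs indexed by the finitely many periods. For an active move in the period $j$ we put
\begin{equation}\label{eq:doob}
q_v^\eta(x)=q_v(x)\,\frac{1+\eta_j\,p(x^v)}{1+\eta_j\,p(x)},
\end{equation}
and for all other jumps $q^\eta_v(x)=q_v(x)$. This defines $Q^\eta$. We write $r^\eta_v=r_vq_v^\eta/q_v$.

\section{Discussion}\label{sec:discussion}

Identifiability of CTBNs gives no useful bound on the observation time. Two graphs which differ in the direction of one strong edge can be statistically equivalent up to time $2^{(1-\delta)k}$, although every node and every jump is observed. Hence a guarantee for directions which is polynomial in $k$ needs a restriction on the model. The detection of one-way interactions needs none beyond bounded intensities.

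Our lower bound is a worst-case statement for large $k$, and it does not explain the errors observed in the model M2 itself. That model has $k=2$, so by Theorem~\ref{thm:upper}(ii) its strong edges can be oriented in time $O(\log d)$.

Several questions remain open. The constant $B$ in Theorem~\ref{thm:lower} grows as $\delta$ decreases, and we do not know the exact exponent for a fixed $B$. The edge between $u$ and $w$ is strong on average, but not in every configuration. The example has cycles and contains a long counter, so it does not settle the problem for acyclic or rapidly mixing networks. We also do not claim that the power $k^5$ is optimal.

\appendix

\section{Auxiliary results}

All lemmas in this section concern the construction of Section~\ref{sec:construction}. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $k\to\infty$ with $\delta$ fixed.

\begin{lemma}\label{lem:path}
There is a nearest-neighbour path $\gamma_0,\dots,\gamma_N$ in $\{0,1\}^m$ which satisfies \eqref{eq:spread} and has $N\ge2^{(1-\delta/2)k}$.
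\end{lemma}

\begin{proof}
A greedy choice gives a code $\mathcal C\subset\{0,1\}^{Kn}$ with minimum distance at least $20n$ and $|\mathcal C|\ge2^{Kn(1-H(20/K))}$. For $i=1,\dots,K$, let $P_i$ be the largest power of the $i$-th prime not exceeding $|\mathcal C|/2$, and fix an injection $c_i:\mathbb Z/2P_i\mathbb Z\to\mathcal C$. Put $L=(\min_iP_i)^{K-2}-1$.

We use $K$ blocks of $Kn$ coordinates and keep the other coordinates equal to zero. The path goes through the stages $(l,s)$, with $0\le l<L$ and $1\le s\le K$, in lexicographic order. In the stage $(l,s)$ the blocks $i<s$ hold $c_i(l+1)$ and the blocks $i>s$ hold $c_i(l)$. The block $s$ moves from $c_s(l)$ to $c_s(l+1)$ along a shortest path. We have $N\ge L$, and $P_i/|\mathcal C|$ is bounded below by a constant. So \eqref{eq:K} gives the bound on $N$.

Consider two points at distance less than $20n$, in stages $(l,s)$ and $(l',s')$ with $s\le s'$. They agree in every block $i\notin\{s,s'\}$. Hence $l\equiv l'\pmod{2P_i}$ if $i<s$ or $i>s'$, and $l\equiv l'+1\pmod{2P_i}$ if $s<i<s'$. By parity only one of these two kinds of blocks occurs, and there are at least $K-2$ blocks of that kind. The numbers $P_i$ are pairwise coprime, and the product of any $K-2$ of them exceeds $L$. So either $l=l'$ and $s'\le s+1$, or $l=l'+1$, $s=1$ and $s'=K$. In both cases the stages are equal or consecutive. No coordinate is flipped twice during two consecutive stages, which proves \eqref{eq:spread}.
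\end{proof}

\begin{lemma}\label{lem:reading}
Let $z$ be within distance $4n$ of the path. Then $D(z)\le8n$, and $D(z)\ge n$ if $\iota(z)<N$. A clock flip from a regular configuration changes $\tau$ by at most $3$. A correct one increases $\tau$ by at least $1$, and by exactly $3$ if $D>n$.
\end{lemma}

\begin{proof}
Take $i$ with $|z-\gamma_i|\le4n$. Since $|\gamma_\iota-\gamma_i|\le4n+D\le13n$, property \eqref{eq:spread} gives $\iota\le i+4n+D$. Therefore
\[
i-9n\le\tau(z)\le\iota-3(D-n)\le i+7n-2D,
\]
so $D\le8n$. If $D<n$ and $\iota<N$, then the index $\iota+1$ gives a larger value than $\iota$, which is impossible.

For two neighbouring states, the maximizer of each is admissible for the other, because $8n+1\le9n$. Thus their readings differ by at most $3$. After a correct flip, the index $\iota$ gives the value $\tau+3$ if $D>n$, and the index $\iota+1$ gives the value $\tau+1$ if $D=n$.
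\end{proof}

We call a flip of an auxiliary node a \emph{step}. A \emph{steered step} is a step made from a steered configuration. It is a \emph{fault} unless it is a register flip in a preferred direction.

\begin{lemma}\label{lem:rates}
There are constants $\Lambda$ and $B_0$, which do not depend on $k$ or on $G\ge1$, such that:
\begin{itemize}
\item[(i)] all $r_v(x)$ and $r_v^\eta(x)$ lie in $[1/B_0,B_0]$;
\item[(ii)] under $Q$, in each steered configuration the intensity of faults is at most $\mu$ times the intensity of steps;
\item[(iii)] $|p|\le\zeta$ if $\theta+|S|\le4n+3$, and $|p-\sgn S|\le\zeta$ if $|S|\ge13n$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Fix an active configuration and let $F=f(\theta+|S|)\le\kappa$. We bound the absolute change of $\Phi$ in an active move.
\begin{itemize}
\item A register flip changes $\phi$ by the sum of the integrals of $f$ over two unit intervals, adjacent to $\theta+|S|$ and to $\theta-|S|$. So the change lies in $[e^{-\kappa}F,2e^\kappa F]$.
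\item A clock flip changes $\theta$ by at most $3$, so it changes $\phi$ by at most $3e^{3\kappa}F$. It changes $a(\theta)$ by at most $3/n$, and only if $\theta\ge5n-3$, in which case $F\ge e^{-3\kappa}/n$. So the change of $\Phi$ is at most $6e^{3\kappa}F$.
\item A flip of $u$ or $w$ changes $\Phi$ by $a(\theta)\le\min(1,nF)$.
\end{itemize}
All these changes are bounded in terms of $\kappa$. The logarithm of $\tanh'=\cosh^{-2}$ is $2$-Lipschitz. Hence the change of $p$ equals the change of $\Phi$ times $\cosh^{-2}\Phi(x)$, up to a factor bounded above and below in terms of $\kappa$. The numbers $q_v/g$ sum to $n$ over the clock and to at most $1$ over $\{u,w\}$. Consequently, there is $C_1=C_1(\kappa)$ such that in balanced configurations
\[
|U|\le C_1n(\Delta_++\Delta_-),\qquad 1/C_1\le\Delta_+/\Delta_-\le C_1 .
\]
We take $\Lambda=\max(C_1,4/\mu)$. Then \eqref{eq:lambda} yields
\begin{equation}\label{eq:lambdabounds}
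\tfrac12\Lambda n\le\lambda_\pm\le\tfrac32(1+C_1)\Lambda n,\qquad \lambda_\mp/\lambda_\pm\le3\Delta_\pm/\Delta_\mp .
\end{equation}
In a regular configuration the register has between $n$ and $34n$ nodes in each state. Moreover, $n\le D\le8n$ and $n\le m-D=O(n)$, and the ratio in \eqref{eq:uw} lies in $[1/e,e]$. This bounds all $r_v$ from above and below. The factors in \eqref{eq:doob} are also bounded from above and below, because the functions $\log(1\pm\tanh)$ are $2$-Lipschitz.

(ii) If the configuration is not balanced, the ratio of the two intensities is at most $2/\Lambda\le\mu$. Suppose that it is balanced and steered, so that $\theta+|S|\ge13n$ and $|S|<14n$. By \eqref{eq:lambdabounds}, the clock contributes at most $2/\Lambda\le\mu/2$ to the ratio. If $S=0$, there are no other faults. Let $S>0$, the case $S<0$ being symmetric, and let $y$ be the value of $\Phi$ at $S-1$. Then $y\ge-1$ and $\Phi\ge y+\kappa$. Since $\Delta_+\le1-\tanh\Phi$, we get
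\[
\frac{\Delta_-}{\Delta_+}\ge\frac{1-\tanh y}{1-\tanh\Phi}-1=\frac{1+e^{2\Phi}}{1+e^{2y}}-1\ge\frac{e^{2\kappa}}{9}-1\ge\frac6\mu .
\]
By \eqref{eq:lambdabounds}, $\lambda_-/\lambda_+\le\mu/2$.

(iii) In the first case $a(\theta)=0$ and $|p|\le\int_{-\infty}^{4n+3}f\le e^{-\kappa(n-3)}\le\zeta$. In the second case $\sgn(S)\Phi\ge\kappa n-1$, so $|p-\sgn S|\le2e^{-2(\kappa n-1)}\le\zeta$.
\end{proof}

From now on we fix
\[
G=3B_0^2,\qquad B=GB_0,\qquad T^*=2^{(1-\delta)k},\qquad J=\lceil GT^*\rceil .
\]
Let $\varrho$ be the first time at which the configuration is irregular or $\tau\ge(20J-1)n$. Let $\Omega$ be the event that $T^*\le\varrho\le80J$ and that the jumps in $[0,\varrho]$ satisfy the following two conditions for every $s$:
\begin{itemize}
\item[(C1)] any $s$ consecutive clock flips include at most $s/200+n/10$ wrong ones;
\item[(C2)] any $s$ consecutive steered steps include at most $s/200+n/10$ faults.
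\end{itemize}

We will use a consequence of (C2). Let $Y$ be equal to $\pm|S|$ plus an integer constant.
\begin{itemize}
\item[($*$)] Suppose that, during some time interval, every visited configuration with $0\le Y<n/2$ is steered and its preferred direction decreases $Y$. If $Y\le0$ at the start of the interval, then $Y<n/2$ throughout it.
\end{itemize}
Indeed, a passage from $0$ to $n/2$ in $s$ such steps needs at least $s/2+n/4$ faults.

\begin{lemma}\label{lem:good}
Under $Q$ the event $\Omega$ has probability $1-o(1)$. On $\Omega$, all configurations visited in $[0,\varrho]$ are regular and the clock makes at most $40nJ$ flips. Moreover, the increment $\Delta\tau$ of the reading over any $s$ consecutive clock flips satisfies
\begin{equation}\label{eq:speed}
(s-n)/2\le\Delta\tau\le3s .
\end{equation}
\end{lemma}

\begin{proof}
Put $\varrho'=\min(\varrho,80J)$. By Markov's inequality, with probability $1-o(1)$ there are at most $4^k$ jumps up to time $80J$. Up to $\varrho$, each clock flip is wrong with conditional probability $\mu$. By Lemma~\ref{lem:rates}(ii), each steered step is a fault with conditional probability at most $\mu$. So a given run of $20n$ consecutive clock flips contains more than $n/10$ wrong ones with probability at most $2^{20n}\mu^{n/10}\le8^{-k}$. The same bound holds for faults in a run of $20n$ steered steps, and for runs cut short at $\varrho'$. We take a union bound over the starting points and split longer runs into pieces of length $20n$. This shows that (C1) and (C2) hold on $[0,\varrho']$ with probability $1-o(1)$. We assume them from now on.

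By Lemma~\ref{lem:reading}, $s$ clock flips of which $b$ are wrong give $s-4b\le\Delta\tau\le3s$. Together with (C1) this proves \eqref{eq:speed}. It follows that there are at most $40nJ$ clock flips in $[0,\varrho']$.

Next we check regularity. Applying ($*$) to $Y=|S|-15n$ gives $|S|<16n$. We also have $\iota\le\tau+21n<N$, since $nJ=o(N)$. It remains to bound $D$. Let $z_0$ be a visited clock state with $D(z_0)=n$, for instance the initial one. Suppose that the next $s\le2n$ clock states all have $D>n$. Let $z$ be the last of them, and let $b$ of the $s$ flips be wrong. Lemma~\ref{lem:reading} gives
\[
\tau(z)-\tau(z_0)\ge3(s-2b)-2 .
\]
On the other hand, $|\gamma_{\iota(z)}-\gamma_{\iota(z_0)}|\le D(z)+s+n\le11n$. So by \eqref{eq:spread},
\[
\tau(z)-\tau(z_0)=\iota(z)-\iota(z_0)-3(D(z)-n)\le s+4n-2D(z).
\]
Hence $D(z)\le2n+1-s+3b$, where $b\le0.11n$ by (C1). This shows that $D(z)\le3n$. It also rules out $s=2n$, because $D(z)>n$. Thus $D$ returns to $n$ within $2n$ flips and never exceeds $3n$. All configurations in $[0,\varrho']$ are therefore regular.

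Before $\varrho$, the total intensity of the clock lies in $[n,Gn]$. If $\varrho>80J$, the clock makes at most $40nJ$ flips in time $80J$. If $\varrho<T^*$, then by \eqref{eq:speed} it makes at least $6nJ\ge6GnT^*$ flips in time $T^*$. By comparison with Poisson variables, both events have probability $o(1)$.
\end{proof}

Let $t_j(i)$ be the first time at which $\tau\ge(20j+i)n$. On $\Omega$, the bound \eqref{eq:speed} shows that $\tau\ge(20j+i-\frac12)n$ from $t_j(i)$ until $\varrho$. In particular, active configurations of the period $j$ are visited only between $t_j(0)$ and $t_j(18)$.

\begin{lemma}\label{lem:period}
On $\Omega$, the following holds for every $0\le j<J$.
\begin{itemize}
\item[(i)] All active configurations of the period $j$ visited up to and including the time $t_j(2)$ are quiet.
\item[(ii)] Let $t_j^*$ be the first time after $t_j(2)$ at which $|S|=14n$, and let $\eta_j^*$ be the sign of $S$ at that time. Then $t_j^*<t_j(15)$, and $\eta_j^*S>13n$ on $[t_j^*,t_j(18))$.
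\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $j\ge1$. Between $t_{j-1}(19)$ and $t_j(0)$ we have $\theta\ge18n$, so all steps are steered towards $S=0$. By (C2), any $17n$ or fewer of these steps, taken consecutively, include at most $n/5$ faults. Clock flips are faults, so the reading advances by at most $3n/5$ during such a run. Hence at least $17n$ steps are made between $t_{j-1}(19)$ and $t_j(0)$. If $S$ did not visit $0$, these steps would decrease $|S|$ by more than $16n$, which is impossible. So $S$ visits $0$ in this interval. For $j=0$ it starts at $0$.

From this visit until $t_j(2)$, every visited configuration with $|S|\le n$ is quiet or has $\theta\ge18n$. By ($*$) with $Y=|S|-1$, we have $|S|\le n$ during all this time. This proves (i).

(ii) Between $t_j(14)$ and $t_j(15)$ we have $13n\le\theta<15n$. So all steps are steered away from $0$ as long as $|S|<14n$. The count used in (i) shows that $t_j^*<t_j(15)$. The last claim follows from ($*$) with $Y=14n-|S|$.
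\end{proof}

We call an active configuration \emph{favourable} if $6n\le\theta\le8n$ and $|\Phi|\le1$.

\begin{lemma}\label{lem:favourable}
Under $Q$, uniformly in $T\in[k,T^*]$, the following holds with probability $1-o(1)$: the process spends time at least $T/(1000G)$ in favourable configurations during $[0,T]$.
\end{lemma}

\begin{proof}
Fix $j<J$ and condition on the past at $t_j(2)$. Suppose that $t_j(2)<\varrho$ and that the configuration at this time is quiet. Let $\sigma$ be the first later time at which one of the following occurs: the configuration is irregular, $\tau-20nj\notin[n,8n)$, $|\Phi|>1$, or the clock has made $14n$ further flips. The conditional expectation of $\sigma-t_j(2)$ is at most $14$.

Before $\sigma$ we have $\int_\theta^{\theta+|S|}f\le|\phi|\le2$. Since $\theta<8n$ and $f\ge1/n$ on $[8n,\infty)$, this gives $\theta+|S|\le10n$. So the configuration is quiet or balanced, and all moves from it are active. By \eqref{eq:harmonic} and Lemma~\ref{lem:rates}(iii), the drift of $p(X(t))$ is $O(k\zeta)$, and its starting value is at most $\zeta$ in absolute value.

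In these configurations $f(\theta+|S|)\le1/n$. By the proof of Lemma~\ref{lem:rates}(i), a step changes $p$ by $O(1/n)$, and steps have total intensity $O(n)$. Flips of $u$ and $w$ change $p$ by at most $1$ and have total intensity at most $2e\cdot10^{-4}$. Hence the martingale part of $p(X(t))$ has predictable quadratic variation growing at rate at most $10^{-3}$. By Doob's inequality, it reaches $0.7$ in absolute value by the time $\sigma$ with probability at most $0.014/0.49<0.03$. As $\tanh1>0.76$, the event $|\Phi(X(\sigma))|>1$ has conditional probability at most $0.04$.

Call the period $j$ \emph{spoiled} if it starts as supposed above and one of two things happens. Either $|\Phi(X(\sigma))|>1$, or the clock makes $\lfloor n/4\rfloor$ flips within time $1/(5G)$ after $t_j(7)$ and no later than $\varrho$. The second event has conditional probability $o(1)$, by comparison with a Poisson variable with mean $n/5$. Both events are determined by the time $\min(t_{j+1}(2),\varrho)$. So each period is spoiled with conditional probability at most $0.05$, given the earlier ones.

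On $\Omega$, every period starts as supposed, by Lemma~\ref{lem:period}(i). If it is not spoiled, then \eqref{eq:speed} forces $\sigma=t_j(8)$. All configurations in $[t_j(7),t_j(8))$ are then favourable. This interval contains at least $\lfloor n/4\rfloor$ clock flips after $t_j(7)$, so its length is at least $1/(5G)$.

With probability $1-o(1)$ the clock makes at least $nT/2$ flips by the time $T$. By \eqref{eq:speed}, the first $J'=\lfloor T/80\rfloor$ periods are then completed. The probability that at least half of them are spoiled is at most $2^{J'}0.05^{J'/2}=o(1)$. Otherwise the favourable time is at least $J'/(10G)\ge T/(1000G)$.
\end{proof}

\section{Proofs of main results}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:rates}(i), the networks $Q$ and $Q^\eta$ belong to $\Q(k+1,k,B)$. We put $\alpha=10^{-6}/G$.

\emph{The graphs.} Let $v'\ne v$ be two nodes, at least one of which is auxiliary. Flipping $v'$ multiplies the factor $g$ or $g_0$ in $q_v$ by $G^{\pm1}$. Therefore it changes $\log q_v$ and $\log q_v^\eta$ by at least $\log(G/B_0^2)>1$ in every configuration. So $v'\to v$ is an edge of all our networks, and it is strong along every trajectory.

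Now let $v\in\{u,w\}$. Outside active configurations, $q_v=q^\eta_v=g_0$ does not depend on $x_u$ or $x_w$. In active configurations, \eqref{eq:h}, \eqref{eq:uw} and \eqref{eq:doob} give
\[
q_v^\eta(x)=10^{-4}g_0(x)\,e^{\eta_ja(\theta)(1-2x_v)}\Big(\frac{\cosh\Phi(x^v)}{\cosh\Phi(x)}\Big)^{e_v-1}.
\]
Thus, in both $q_v$ and $q_v^\eta$, the other node of the pair enters only through the ratio of hyperbolic cosines. If the exponent of this ratio is $0$, the corresponding edge is absent. If the exponent is $\pm1$, flipping the other node changes the log-intensity, in absolute value, by
\begin{equation}\label{eq:influence}
\log\frac{\cosh(\phi+a(\theta))\cosh(\phi-a(\theta))}{\cosh^2\phi}=\log\Big(1+\frac{\sinh^2a(\theta)}{\cosh^2\phi}\Big).
\end{equation}
In a favourable configuration $a(\theta)=1$ and $|\phi|\le2$, so \eqref{eq:influence} exceeds $0.09$. Such configurations exist by Lemma~\ref{lem:favourable}. This proves (a) for $(e_u,e_w)=(0,1)$ and (a$'$) for $(e_u,e_w)=(1,1)$.

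\emph{Part (c).} Fix a trajectory in $\Omega$ and a vector $\eta$ with $\eta_j=\eta_j^*$ for all $0\le j<J$. Write $h=1+\eta_jp$ in the active configurations of the period $j$. By \eqref{eq:density} and \eqref{eq:doob}, the log-likelihood ratio of $Q^\eta$ to $Q$ on $[0,\varrho]$ equals
\begin{equation}\label{eq:lr}
\sum_{\text{active moves }x\to y}\log\frac{h(y)}{h(x)}\ -\ \int_0^\varrho\mathbf 1\{X(t)\text{ is active}\}\,\frac{\eta_j\,\A p(X(t))}{h(X(t))}\,dt ,
\end{equation}
where $j$ denotes the current period.

In balanced configurations the integrand vanishes by \eqref{eq:harmonic}. In quiet and decided ones, Lemma~\ref{lem:rates}(iii) gives $|\A p|\le2(k+1)B\zeta$. In the visited configurations of these two kinds we also have $h\ge1/2$. For decided ones this holds because $\sgn S=\eta_j^*$ by Lemma~\ref{lem:period}. So the integral is $O(kJ\zeta)$.

The sum in \eqref{eq:lr} telescopes over each maximal time interval of active configurations. There are at most $40nJ+1$ such intervals. In the period $j$, exactly one of them contains $[t_j(2),t_j(15)]$. By Lemma~\ref{lem:period}, it begins in a quiet configuration and ends in one with $\eta_jS>13n$. By Lemma~\ref{lem:rates}(iii), it contributes $\log2+O(\zeta)$. The earlier intervals of this period begin and end in quiet configurations, and the later ones begin and end with $\eta_jS>13n$. Each of them contributes $O(\zeta)$. Therefore \eqref{eq:lr} equals
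\[
J\log2+O(kJ\zeta)=J\log2+o(1),
\]
uniformly on $\Omega$, where we used \eqref{eq:constants}.

The vectors $\eta$ considered above form a fraction $2^{-J}$ of all vectors of signs. Hence, on $\Omega$, the likelihood ratio averaged over all $\eta$ is at least $1-o(1)$. Let $A$ be an event determined by the trajectory on $[0,T]$. Since $T\le\varrho\le80J$ on $\Omega$, the event $A\cap\Omega$ is determined by the bounded stopping time $\min(\varrho,80J)$. Extending $\Pr$ and $\bar\Pr$ to the interval $[0,80J]$ and using Lemma~\ref{lem:good}, we obtain
\[
\bar\Pr(A)\ge\bar\Pr(A\cap\Omega)\ge(1-o(1))\,\Pr(A\cap\Omega)\ge\Pr(A)-o(1).
\]
The same bound for the complement of $A$ gives (c).

\emph{Part (b).} The event in Lemma~\ref{lem:favourable} has probability $1-o(1)$ under $\Pr$, and by (c) also under $\bar\Pr$. On this event, \eqref{eq:influence} shows that every edge between $u$ and $w$, in any of our networks, has strength at least $0.09^2/(1000G)\ge\alpha$. All other edges are always strong.
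\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use Bernstein's inequality for martingales in discrete or continuous time \citep{Fre75,vdG95}. If a martingale $\mathcal M$ starts at $0$, has jumps bounded by $b$, and has predictable quadratic variation at most $V$ at time $T$, then
\begin{equation}\label{eq:bernstein}
\Pr(|\mathcal M_T|\ge y)\le2\exp\Big(-\frac{y^2}{2(V+by)}\Big),\qquad y>0 .
\end{equation}
Below, $C_B$ denotes constants depending only on $B$, and $c'$ denotes positive constants depending only on $B$ and $\alpha$.

(i) We may assume that $T\ge1\ge c$, so that $c/(2k)\le\ell\le c/k$. We realize the process by thinning. Each node makes attempts at the times of an independent Poisson process with rate $B$, and an attempt at $v$ succeeds with probability $q_v/B$.

Fix a pair $\{u,w\}$. For a word $\omega$ in the letters $u,w$, let $W_\omega(x)$ be the product of the intensities of its successive flips, starting from $x$ and keeping all other nodes fixed. Let $\omega$ have length six, and condition on the past at the start of a window, where the state is $x$. Let $k'\le2k$ be the number of other nodes which are parents of $u$ or $w$. Consider the event that the window contains exactly six attempts at $\{u,w\}$, that they produce $\omega$, and that there is no attempt at those $k'$ nodes. It has probability
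\[
e^{-(2+k')B\ell}\,W_\omega(x)\,\ell^6/720 .
\]
Any other way to produce $\omega$ needs either seven attempts at $\{u,w\}$, or six attempts there and one at the $k'$ nodes. This has probability at most $C_Bk\ell^7$. So the conditional probability of the word $\omega$ differs from $W_\omega(x)\ell^6/720$ by at most $C_Bk\ell^7$.

The four words in the definition of $Y_i$, with their signs, are the terms of the formal product $(uw-wu)\,wu\,(uw-wu)$. The signed sum of their weights is therefore
\[
\Gamma(x)=\big[q_u(x)q_w(x^u)-q_w(x)q_u(x^w)\big]^2\,W_{wu}\big((x^u)^w\big)\in[0,B^6].
\]
If $u$ and $w$ are not adjacent, then $\Gamma=0$. If $u\to w$ is the only edge between them, the bracket equals $q_u(x)[q_w(x^u)-q_w(x)]$. In this case
\[
\Gamma(x)\ge B^{-6}\log^2\big(q_w(x^u)/q_w(x)\big).
\]
The case of $w\to u$ is symmetric. It remains to show that $\hat\Gamma$ differs from $T^{-1}\int_0^T\Gamma(X(t))\,dt$ by less than $\alpha/(2B^6)$. We do this in three steps.

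First, replace each $Y_i$ in $\hat\Gamma$ by its conditional mean. The conditional variances are at most $C_B\ell^6$. By \eqref{eq:bernstein}, the error is at most $c$, except with probability $2\exp(-c'M\ell^6)\le2\exp(-c'T/k^5)$. Second, replace $720\ell^{-6}$ times each conditional mean by the value of $\Gamma$ at the start of the window. The error is at most $C_Bk\ell\le C_Bc$. Third, replace the average of these values by the time average of $\Gamma$. The function $\Gamma$ depends on at most $4k$ nodes. Except with probability $e^{-T}$, they make at most $8kBT$ attempts, and then the error is at most $8kB^7T/M\le C_Bc$.

For a small enough $c$ the total error is less than $\alpha/(2B^6)$. A union bound over the pairs completes the proof of (i).

(ii) Fix $w$ and $\psi\in\Psi_w$, and put $Z=(\psi-q_w)^2$. This function takes values in $[0,B^2]$ and depends on at most $2k+1$ nodes. Write $\langle Z\rangle=T^{-1}\int_0^TZ(X(t))\,dt$ and $QZ(x)=\sum_vq_v(x)[Z(x^v)-Z(x)]$. Compensating the jumps of $w$ and using Dynkin's formula, we get
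\[
L_w(\psi)-L_w(q_w)=\langle Z\rangle+\mathcal M_T/T,\qquad
T\langle QZ\rangle=Z(X(T))-Z(X(0))+\mathcal M'_T .
\]
Here $\mathcal M$ and $\mathcal M'$ are martingales with jumps bounded by $C_B$. Their predictable quadratic variations are at most $C_BT$ and $C_BkT$, respectively. By \eqref{eq:bernstein},
\begin{equation}\label{eq:uniform}
|\mathcal M_T|\le\xi T\quad\text{and}\quad|\mathcal M_T'|\le k\xi T,
\end{equation}
except with probability $4\exp(-c'T/k^2)$. We have $\log|\Psi_w|\le k\log d+2^{k+1}\log(B/\xi+1)$. So for a large enough $C$, the bounds \eqref{eq:uniform} hold for all $w$ and all $\psi\in\Psi_w$ with probability at least $1-\varepsilon$. We work on this event, and we may assume that $T\ge B^2/\xi$.

Rounding $q_w$ to the net gives a function $\psi_0\in\Psi_w$ which depends only on $w$ and its parents. It satisfies
\[
L_w(q_w)-\xi\le\min_{\Psi_w}L_w\le L_w(\psi_0)\le L_w(q_w)+2\xi .
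\]
If $u$ is not a parent of $w$, then $\psi_0$ does not depend on $x_u$ and is within $3\xi$ of the minimum. Hence $\hat\E\subseteq\E$.

Conversely, suppose that $u\to w$ is an edge which is not in $\hat\E$. Then some $\psi\in\Psi_w$ which does not depend on $x_u$ has $L_w(\psi)\le L_w(q_w)+6\xi$. For this $\psi$ we have $\langle Z\rangle\le7\xi$ and $\langle QZ\rangle\le2k\xi$. Let $Z^u(x)=Z(x^u)$. Since $Z\ge0$,
\[
QZ\ge B^{-1}Z^u-4kBZ ,
\]
and so $\langle Z^u\rangle\le30B^2k\xi$. Because $\psi(x^u)=\psi(x)$, we have $[q_w(x^u)-q_w(x)]^2\le2Z(x)+2Z^u(x)$. Therefore
\[
I_T(u,w)\le2B^2\big(\langle Z\rangle+\langle Z^u\rangle\big)\le74B^4k\xi<\alpha .
\]
This shows that $\E_\alpha\subseteq\hat\E$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The upper bound is Theorem~\ref{thm:upper}(ii). For the lower bound, add $d-k-1$ isolated nodes with unit intensities to the networks of Theorem~\ref{thm:lower}. By (a) and (c), the error probabilities of any estimator under $\Pr$ and $\bar\Pr$ sum to at least $1-\varepsilon_k$. By (b), intersecting both error events with the event that all edges are strong reduces this sum by at most $2\varepsilon_k$. Hence $Q$ or one of the networks $Q^\eta$ gives probability at least $(1-3\varepsilon_k)/2$ to the event $\{\E_\alpha=\E,\ \tilde\E\ne\E\}$.
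\end{proof}

\end{document}
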